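# Dynamic Regret of Online Markov Decision Processes against Asynchronously Changing Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial Markov decision processes (MDPs) with known transitions and full information. Zhao, Li and Zhou (2022) bound dynamic regret by a policy path length that charges, in every round, the largest change made at any state. We determine how far their guarantees extend when each state instead has its own variation budget $p$, so that different states may change at different times. For each of their three models we prove a lower bound, together with an upper bound that matches it up to logarithmic factors.

In loop-free stochastic shortest path (SSP) problems, the minimax regret grows exponentially with the horizon, with base $1+(\sqrt2-1)p$ for $p\le1$. In general SSP it has order $K/\ln K$ over $K$ episodes, for every fixed $p\in(0,1]$. Infinite-horizon MDPs with mixing time $\tau\ge3$ have a phase transition at $p=(1+\sqrt2)(e^{1/\tau}-1)$. Up to this threshold, the static rate $\sqrt{\tau T}$ remains attainable, although the policy path length can be linear in $T$. Beyond it, the worst-case regret has order $\tau^\beta T^{1-\beta}$ for an explicit $\beta<1/2$. We also find the optimal dependence on the number of states.

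## 1. Introduction

In an online MDP, each action determines both the learner's present loss and its next state, while the loss functions change arbitrarily (Even-Dar et al., 2009). When no fixed policy is good throughout, a natural performance measure is the *dynamic regret*

$$
\text{D-Regret}(\pi^c_{1:T})=\mathbb E\sum_{t=1}^T\ell_t(x_t,a_t)-\mathbb E\sum_{t=1}^T\ell_t(x^c_t,a^c_t).
$$

The second trajectory is generated by compared policies $\pi^c_1,\dots,\pi^c_T$, which may depend on the entire loss sequence.

Zhao, Li and Zhou (2022), hereafter ZLZ, bound this quantity for loop-free SSP, general SSP and infinite-horizon MDPs. Their bounds involve either the $\ell_1$ path length $\bar P$ of the comparator's occupancy measures or the policy path length

$$
P_T=\sum_{t=2}^T\max_x\|\pi^c_t(\cdot|x)-\pi^c_{t-1}(\cdot|x)\|_1 .
$$

In the loop-free model, $P_T$ compares consecutive episodes and is summed over layers.

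Consider a system with many states, each of which revises its decision once, on a different day. Every state is almost stationary, yet $P_T$ is proportional to the number of states. This suggests exchanging the sum and the maximum. We define the *state-wise path length*

$$
P^{\rm sw}=\max_x\ \frac12\sum_{t=2}^T\|\pi^c_t(\cdot|x)-\pi^c_{t-1}(\cdot|x)\|_1,
$$

where $t$ ranges over episodes in the episodic models. For deterministic policies, $P^{\rm sw}\le p$ means that no state switches more than $p$ times. We always have $2P^{\rm sw}\le P_T\le2|X|P^{\rm sw}$.

If actions do not affect transitions, the exchange costs nothing. For example, the loop-free model then has $\bar P\le2HP^{\rm sw}$. We ask whether the bounds of ZLZ can be improved in the same way when actions do affect transitions.

The answer involves one random variable. Let $W$ take values in $\{\lfloor p\rfloor+1,\lfloor p\rfloor+2\}$ with mean $1+p$, and define

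$$
\kappa_b=\mathbb E[W^b],\qquad \beta=\max\{b\in[0,1/2]:\kappa_b\le e^{1/\tau}\}. \tag{1}
$$

For $p\le1$ we have $\kappa_b=1+(2^b-1)p$. Table 1 gives the resulting rates.

| MDP model | Minimax rate against $P^{\rm sw}\le p$ | Bound of ZLZ |
|---|---|---|
| Loop-free SSP | $\tilde\Theta\big(\sqrt K\sum_{h=1}^H\kappa_{1/2}^h\big)$ [Theorems 1, 2] | $\tilde O(H\sqrt{K(1+P_T)})$ |
| Episodic SSP | $\Theta(pDH_*K/\ln K)$ [Theorems 3, 4] | $\tilde O(\sqrt{B_K(H_*+\bar P)}+\bar P)$ |
| Infinite-horizon | $\tilde\Theta\big(\sqrt{\tau T}\min\{(1+\tau p)\lvert X\rvert,T/\tau\}^{1/2-\beta}\big)$ [Theorems 5, 6] | $\tilde O(\sqrt{\tau T(1+\tau P_T)}+\tau^2P_T)$ |

*Table 1. Here $H$ is the episode length, $D$ the diameter, $H_*$ the comparator's largest hitting time and $B_K$ its total loss. The episodic rates are for large $K$ and state spaces of size polynomial in $K$. The second row assumes $0<p\le1$.*

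**Technical contributions.**

- The lower bounds share one construction. The comparator uses the transitions to compose many slowly changing decisions into a fast clock.
- A sharp inequality (Lemma 2) shows that no comparator does better in one step. To iterate it without losing a constant per step, we extend uniform mixing to $\ell_r$-valued measures.
- Bounds in terms of $\bar P$ do not give the optimal rates (Remark 2). We instead control the occupancy measures at each time scale separately.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\operatorname{sgn}(0)=1$. The letters $c,C$ denote positive absolute constants, which may change between occurrences. We set $\Lambda=\ln(e|X||A|T)$, with $K$ in place of $T$ in the episodic models. Losses lie in $[0,1]$ and are chosen obliviously.

**Organization.** Section 2 discusses earlier work. Sections 3–5 treat the three models, and Section 6 concludes. The appendices contain all proofs.

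## 2. Related Work

### 2.1 Online Adversarial MDPs

**Static regret.** The basic guarantees for known transitions are due to Even-Dar et al. (2009) for mixing MDPs and Zimin and Neu (2013) for loop-free SSP. Chen et al. (2021) obtain the minimax rate for general SSP.

**Dynamic regret.** Fei et al. (2020) analyze policy optimization in terms of policy path length. ZLZ is the closest work to ours, and we use its three models and its reduction from mixing MDPs to switching costs. Li et al. (2024) obtain near-optimal bounds in terms of $\bar P$ for linear mixture MDPs with unknown transitions. Jonckheere et al. (2023) count changes of the whole policy.

**Discussion.** To our knowledge, minimax rates under a separate budget for each state have not been studied. The local switching cost of Bai et al. (2019) sums over states and constrains the learner. Suk and Kpotufe (2023) study local shifts in contextual bandits, where actions do not influence contexts. Exponential dependence on the horizon is known when an opponent affects the transitions (Tian et al., 2021). In our constructions the transitions are fixed and known.

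### 2.2 Non-stationary Online Learning

Zhang et al. (2018) establish the optimal dependence on path length in online convex optimization. Wang et al. (2026) treat higher-order differences of the comparator.

Our algorithm combines known devices:

- dyadic intervals (Daniely et al., 2015);
- addition of unconstrained learners across time scales (Zhang et al., 2023);
- exponentiated gradient with positive and negative weights (Kivinen and Warmuth, 1997);
- a distance penalty for constraints (Cutkosky and Orabona, 2018).

Zhang et al. (2022) use related devices with movement costs. We include a short analysis because we need a particular $\ell_1$ form of the guarantee. The new ingredients of this paper are the hard instances and the bounds on the comparator's occupancy measures.

## 3. Episodic Loop-free Stochastic Shortest Path

This section also introduces the algorithm and the construction used for the other two models.

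### 3.1 Problem Setup

The states form layers $X_0=\{x_0\},X_1,\dots,X_{H-1}$, and each transition advances one layer. There are $K$ episodes, and $\ell_k$ is revealed after episode $k$.

**Occupancy measure.** Let $q^\pi(x,a)$ be the probability that policy $\pi$ visits $(x,a)$. Its expected loss is $\langle q^\pi,\ell_k\rangle$. These vectors form a polytope $\Delta$, and each $q\in\Delta$ is realized by $\pi(a|x)\propto q(x,a)$, with an arbitrary choice at states of zero mass.

**Modulus of variation.** Following Chanturiya (1974), for a vector sequence $u$ we define

$$
v_u(m)=\sup_{s_1\le t_1\le s_2\le\dots\le s_m\le t_m}\ \sum_{i=1}^m\|u_{t_i}-u_{s_i}\|_1 .
$$

This is the amount of path length that can be seen using $m$ intervals.

### 3.2 Minimax Dynamic Regret

We state the algorithm for a compact convex set $\Delta\subseteq[0,1]^d$ and loss vectors $f_1,\dots,f_N\in[0,1]^d$. Let $\delta(y)$ be the $\ell_1$ distance from $y$ to $\Delta$.

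> **Algorithm 1.** Let $N'$ be the smallest power of two with $N'\ge N$, and set $\epsilon=1/(dN'^2)$. For every dyadic interval $I\subseteq[N']$, set $\eta_I=1/(32\sqrt{|I|})$ and $w^{I,+}=w^{I,-}=\epsilon\mathbf 1$. In round $j$:
>
> 1. Form $y_j=\sum_{I\ni j}(w^{I,+}-w^{I,-})$ and output a point $q_j\in\Delta$ nearest to $y_j$ in $\ell_1$.
> 2. Observe $f_j$ and choose a subgradient $g_j$ of $y\mapsto\langle y,f_j\rangle+3\delta(y)$ at $y_j$.
> 3. For each $I\ni j$, update $w^{I,\pm}\leftarrow w^{I,\pm}\exp(\mp\eta_Ig_j-32\eta_I^2)$ coordinatewise.

**Lemma 1.** *For all $u_1,\dots,u_N\in[0,1]^d$, Algorithm 1 satisfies*

$$
\sum_{j=1}^N\langle q_j-u_j,f_j\rangle+\sum_{j=2}^N\|q_j-q_{j-1}\|_1
\le C\ln^2(edN)\sqrt N\Big(1+\|u_1\|_1+\max_{m\le N}\frac{v_u(m)}{\sqrt m}\Big)+3\sum_{j=1}^N\delta(u_j).
$$

It remains to bound the comparator's modulus of variation. The next lemma limits how much one state can separate visitors who arrive at different times.

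**Lemma 2.** *Let $(\pi_t)$ be distributions on $A$ with $\frac12\sum_t\|\pi_t-\pi_{t-1}\|_1\le p$. Let $b\in(0,1/2]$ and $r=1/(1-b)$. For all $s_1\le t_1\le\dots\le s_m\le t_m$ and $\alpha\in\mathbb R^m_{\ge0}$,*

$$
\sum_a\big\|(\alpha_i\pi_{t_i}(a))_i\big\|_r\le\kappa_b\|\alpha\|_r, \tag{2}
$$

$$
\sum_i\alpha_i\|\pi_{t_i}-\pi_{s_i}\|_1\le2\min\{p,p^b\}\|\alpha\|_r. \tag{3}
$$

Applying Lemma 2 layer by layer gives the upper bound.

**Theorem 1.** *Run Algorithm 1 on the occupancy polytope with $f_k=\ell_k$. Simultaneously for all $p\ge0$ and all comparators with $P^{\rm sw}\le p$,*

$$
\text{D-Regret}\le C\Lambda^2\sqrt K\sum_{h=1}^H\kappa_{1/2}^h .
$$

**Remark 1.** For $p=O(1/H)$ this is the static rate $\tilde O(H\sqrt K)$. Moreover, occupancy sequences satisfy $v(m)\le\min\{2Hm,\bar P\}$. Lemma 1 therefore also gives the bound $\tilde O(\sqrt{HK(H+\bar P)})$ of ZLZ for the same algorithm.

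We now describe the construction behind the lower bounds.

**The router.** Fix a time range $(0,U]$. A *cell of resolution $d$* is one of the intervals $((i-1)U/d,\,iU/d]$, $i\in[d]$. Cells serve as states, and the *root* is $(0,U]$. For each possible value $\omega$ of $W$ and each $i\in[\omega]$, action $(\omega,i)$ moves from a cell to the $i$th of its $\omega$ equal parts. This uses at most $2\lfloor p\rfloor+3$ actions. In all our constructions, unused action labels duplicate existing actions.

**The clock policy.** At time $t$ in cell $I$, draw $\omega$ from the law of $W$ and choose the part containing $t$. If $t$ lies to the left or right of $I$, choose the first or last part, respectively. For fixed $\omega$ the choice changes at most $\omega-1$ times. Each cell therefore has path length at most $\mathbb E[W-1]=p$.

**Theorem 2.** *Let $H\ge1$, $p\ge0$ and $K\ge4(1+p)^{2H}$. There is a loop-free SSP with deterministic transitions, at most $HK^2$ states and $2\lfloor p\rfloor+3$ actions with the following property. For every learner, some loss sequence and some comparator with $P^{\rm sw}\le p$ satisfy*

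$$
\text{D-Regret}\ge\frac1{32}\sqrt K\sum_{h=1}^H\kappa_{1/2}^h .
$$

**Remark 2.** One switch per state already forces regret $\Omega(2^{H/2}\sqrt K)$. Also, for large $K$, running the clock through $H-1$ layers gives $\bar P\ge2((1+p)^{H-1}-1)$. Indeed, conditionally on its resolution $d$, the final cell changes $d-1$ times. A $\sqrt{K\bar P}$ bound thus grows with base $\sqrt{1+p}$. For non-integer $p$ this exceeds $\kappa_{1/2}$, so such a bound loses a factor exponential in $H$.

## 4. Episodic Stochastic Shortest Path

Without a fixed horizon, a comparator can occasionally afford a very long computation. We show that this rules out regret $K^{1-c}$ for every positive budget.

### 4.1 Problem Setup

Each episode starts at $x_0$ and ends at a goal state, which the learner must reach almost surely. The diameter $D$ is the largest, over starting states, of the minimum expected time to the goal. A *fast policy* attains these minima. We consider proper compared policies whose expected hitting times from $x_0$ are at most $H_*$.

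### 4.2 Minimax Dynamic Regret

As in the loop-free reduction of Chen et al. (2021), the learner unrolls a fixed number of steps and then follows the fast policy. Here the number of steps must be only logarithmic in $K$.

**Theorem 3.** *For $p\in(0,1]$ and $K\ge3$, there is an algorithm, depending on $p$, such that every comparator with $P^{\rm sw}\le p$ satisfies*

$$
\text{D-Regret}\le\frac{2pDH_*K}{\ln K}+\frac{CD}{p}K^{3/4}\ln^3\frac{|X||A|K}{p}.
$$

The first term is optimal up to an absolute constant.

**Theorem 4.** *Fix $p\in(0,1]$, an integer $D\ge2$ and $H_*\ge2$. Suppose $L=\lceil\log_2K\rceil\ge\max\{D,2pH_*\}$. There is an SSP with diameter $D$, at most $6K$ states and five actions with the following property. For every learner, some loss sequence and some comparator with $P^{\rm sw}\le p$, hitting times at most $H_*$ and total loss zero satisfy*

$$
\text{D-Regret}\ge\frac{pDH_*K}{8L}.
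$$

**Remark 3.** The comparator has $B_K=0$, so small-loss bounds cannot avoid this obstruction.

## 5. Infinite-horizon MDPs

Mixing makes long computations exponentially unlikely to survive, while the clock gains resolution exponentially fast. The competition between these two rates produces a phase transition.

### 5.1 Problem Setup

The learner acts for $T$ steps and observes $\ell_t$ after step $t$. It has the same initial distribution as the comparator. As in ZLZ, we assume *uniform mixing*: for a known $\tau\ge1$, every policy $\pi$ and all state distributions $\mu,\mu'$,

$$
\|(\mu-\mu')P^\pi\|_1\le\gamma\|\mu-\mu'\|_1,\qquad\gamma=e^{-1/\tau}. \tag{4}
$$

Let $\Delta$ be the polytope of stationary state-action distributions. Set $B=\lceil\tau\rceil+1$, so that $1/(1-\gamma)\le\tau+1\le B\le3\tau$.

### 5.2 Minimax Dynamic Regret

Divide time into blocks of length $B$. Run Algorithm 1 with $f_j$ equal to the average loss in block $j$, and play the policy induced by $q_j$ throughout that block. Act arbitrarily in a final incomplete block.

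**Theorem 5.** *Let $T\ge\tau$. Simultaneously for all $p\ge0$ and all comparators with $P^{\rm sw}\le p$, this algorithm satisfies*

$$
\text{D-Regret}\le C\Lambda^4\sqrt{\tau T}\,\min\{(1+\tau p)|X|,\ T/\tau\}^{1/2-\beta}.
$$

*It also satisfies $\text{D-Regret}\le C\Lambda^2\sqrt{\tau T(1+\tau P_T)}$ for every comparator.*

The first bound is optimal jointly in $T$, $\tau$, $p$ and $|X|$, up to logarithmic factors.

**Theorem 6.** *Let $\tau\ge1$, $p\ge0$ and $S,T\ge30\tau$. There is an MDP satisfying (4), with at most $S$ states and $2\lfloor p\rfloor+3$ actions, with the following property. For every learner, some loss sequence and some comparator with $P^{\rm sw}\le p$ satisfy*

$$
\text{D-Regret}\ge c\sqrt{\tau T}\left(\frac{\min\{(1+\tau p)S,\ T/\tau\}}{\ln T}\right)^{1/2-\beta}.
$$

**Remark 4.** For $\tau\ge3$, definition (1) gives $\beta=1/2$ exactly when

$$
p\le p_c=(1+\sqrt2)(e^{1/\tau}-1).
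$$

For large $\tau$, $p_c\approx2.41/\tau$. In this range the regret is $\tilde O(\sqrt{\tau T})$. A comparator that changes a different state in each round can nevertheless have $P_T=2p(T-1)$, in which case the bound of ZLZ is linear in $T$.

For $p_c<p\le1$,

$$
\beta=\log_2\Big(1+\frac{e^{1/\tau}-1}{p}\Big)<\frac12 .
$$

The logarithmic dependence on $|X|$ must then become the power $|X|^{1/2-\beta}$, until the regret saturates at $\tilde\Theta(\tau^\beta T^{1-\beta})$. With one switch per state, the exponent of $T$ is $1-1/(\tau\ln2)$.

## 6. Conclusion

We determined the cost of replacing the policy path length of ZLZ by its state-wise version. The static rate survives for $p=O(1/H)$ in loop-free SSP, and up to an exact threshold in mixing MDPs. In general SSP it survives for no fixed positive budget. It remains open to close the logarithmic gaps and to determine the rates with fewer actions than our constructions use.

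## Appendix A. Useful Lemmas

The lower bounds use independent uniform signs $\sigma_i$ and Khintchine's inequality $\mathbb E|\sum_i\alpha_i\sigma_i|\ge\|\alpha\|_2/\sqrt2$ (Szarek, 1976). In each case we bound the regret averaged over the signs. Some fixed choice of signs then attains the bound.

### A.1 Proof of Lemma 1

**Removing the constraint.** Since $\|q_j-y_j\|_1=\delta(y_j)$,

$$
\langle q_j,f_j\rangle\le\langle y_j,f_j\rangle+\delta(y_j),\qquad
\|q_j-q_{j-1}\|_1\le\|y_j-y_{j-1}\|_1+\delta(y_j)+\delta(y_{j-1}).
$$

The function $\delta$ is convex and 1-Lipschitz in $\ell_1$. Hence $\|g_j\|_\infty\le4$, and the left side of the lemma is at most

$$
\sum_j\langle g_j,y_j-u_j\rangle+\sum_{j\ge2}\|y_j-y_{j-1}\|_1+3\sum_{j\le N}\delta(u_j). \tag{5}
$$

We extend the first two sums to $N'$ rounds by setting $g_j=0$ and $u_j=u_N$ for $j>N$. This can only increase them.

**One coordinate of one interval.** Let $\eta=1/(32\sqrt n)$, $w_1=\epsilon$ and $w_{j+1}=w_je^{-z_j}$, where $z_j=\eta g_j+32\eta^2$ and $|g_j|\le4$. Then $|z_j|\le5\eta$. The inequalities $1-z\le e^{-z}\le1-z+z^2$, valid for $|z|\le1$, give

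$$
g_jw_j+7\eta w_j\le\frac{w_j-w_{j+1}}\eta,\qquad|w_{j+1}-w_j|\le6\eta w_j .
$$

Let $\mathcal M=w_1+\sum_{j\le n}|w_{j+1}-w_j|+w_{n+1}$. This bounds the total movement, including the jumps from and to zero at the ends of the interval. Summing the two inequalities gives

$$
\sum_{j\le n}g_jw_j+\mathcal M\le\frac{2\epsilon-w_{n+1}/2}{\eta}.
$$

The update also gives $-\eta\sum_jg_j=\ln(w_{n+1}/\epsilon)+1/32$. For $u\in[0,1]$ and $w>0$ we have $u\ln w\le w/2$. Therefore

$$
\sum_{j\le n}g_j(w_j-u)+\mathcal M\le32\sqrt n\,\big(2\epsilon+u\ln(e/\epsilon)\big). \tag{6}
$$

**Summing over intervals.** Put $u^{[N']}=u_1$. For a dyadic interval $I$ with parent $I'$, put $u^I=u_{\min I}-u_{\min I'}$. Then $u_j=\sum_{I\ni j}u^I$ and $\|u^I\|_\infty\le1$.

Apply (6) to the positive and negative parts of each coordinate of $u^I$, with gradients $g_j$ and $-g_j$ respectively. The first two sums in (5) total at most

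$$
256+32\ln(e/\epsilon)\sum_I\sqrt{|I|}\,\|u^I\|_1 .
$$

Left children have $u^I=0$. The children of the $m$ intervals of length $N'/m$ therefore contribute at most $\sqrt{N'/(2m)}\,v_u(m)$ to the sum. Summing over the powers of two $m\le N'/2\le N$ proves the lemma. ∎

### A.2 Proof of Lemma 2

Successive maximal couplings give random actions $a_i\sim\pi_{t_i}$ whose expected number of changes is at most $p$. Let $R$ be the number of distinct actions among them, so $\mathbb ER\le1+p$. Convexity of the norm and Hölder's inequality give

$$
\sum_a\|(\alpha_i\pi_{t_i}(a))_i\|_r
\le\mathbb E\sum_a\|(\alpha_i\mathbf 1\{a_i=a\})_i\|_r
\le\mathbb E[R^b]\,\|\alpha\|_r .
$$

The piecewise linear interpolation of $n\mapsto n^b$ at the positive integers is increasing and concave, and its value at $1+p$ is $\kappa_b$. Jensen's inequality proves (2).

For (3), let $d_i=\frac12\|\pi_{t_i}-\pi_{s_i}\|_1$. Then $d_i\le1$ and $\sum_id_i\le p$, so $\|d\|_{1/b}\le\min\{p,p^b\}$. Hölder's inequality finishes the proof. ∎

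## Appendix B. Proofs for Section 3 (Episodic Loop-free SSP)

Write $\kappa=\kappa_{1/2}$ and $G=\sum_{h=1}^H\kappa^h\ge H$.

### B.1 Proof of Theorem 1

Let $\mu_k(x)$ and $u_k(x,a)$ be the visitation probabilities of $\pi_k^c$. Fix $s_1\le t_1\le\dots\le s_m\le t_m$ and define

$$
\Phi_l=\sum_{x\in X_l}\|(\mu_{t_i}(x))_i\|_2,\qquad
V_l=\sum_i\sum_{x\in X_l,\,a}|u_{t_i}(x,a)-u_{s_i}(x,a)| .
$$

We have $\Phi_0=\sqrt m$. The triangle inequality and (2) give

$$
\Phi_{l+1}\le\sum_{x\in X_l,\,a}\|(u_{t_i}(x,a))_i\|_2\le\kappa\Phi_l .
$$

Next, for each state $x$,

$$
\sum_a|u_t(x,a)-u_s(x,a)|\le|\mu_t(x)-\mu_s(x)|+\mu_t(x)\|\pi^c_t(\cdot|x)-\pi^c_s(\cdot|x)\|_1 .
$$

Transitions do not increase $\ell_1$ distances. With $V_{-1}=0$, inequality (3) therefore gives

$$
V_l\le V_{l-1}+2\min\{p,\sqrt p\}\,\Phi_l .
$$

We have $\min\{p,\sqrt p\}\le4(\kappa-1)$. For $p\le1$ this follows from the formula for $\kappa$, and for $p\ge1$ it follows from $\kappa\ge\max\{\sqrt2,\sqrt p\}$. Summing a geometric series yields $V_l\le8\sqrt m\,\kappa^{l+1}$, and hence $v_u(m)\le8G\sqrt m$.

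Lemma 1, with $\|u_1\|_1=H$ and $\delta(u_k)=0$, completes the proof. ∎

### B.2 Proof of Theorem 2

**Instance.** Fix $h\in[H]$, to be chosen below, and use the router on $(0,K]$. Layer 0 is the root. Each of layers $1,\dots,h-1$ contains all cells of resolution at most $K$ and a dummy state. Moves to a larger resolution lead to the dummy state of the next layer, as do moves from a dummy state before layer $h-1$.

In layer $h-1$, each action carries a sign $\chi$, and both signs are available. The action leads into a deterministic corridor of sign $\chi$ through the remaining layers. This action and every corridor step have loss $(1-\chi\sigma_k)/2$ in episode $k$. All other losses are zero. Each layer has at most $K^2$ states.

The learner's sign in episode $k$ is independent of $\sigma_k$. Its expected total loss is therefore $(H-h+1)K/2$.

**Comparator.** In layers before $h-1$, use the clock policy with time $k$. In a cell of layer $h-1$, select a part $J$ by the clock rule, and play a fixed action of sign $\operatorname{sgn}\sum_{k'\in J}\sigma_{k'}$. This applies a time-independent map to the clock's action, so the path length is at most $p$. In the dummy state of that layer, choose a uniform sign. Use a fixed action everywhere else.

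Let $W_1,\dots,W_h$ be the comparator's draws and $Z=W_1\cdots W_h$. Unless a dummy state is reached, $J$ is the cell of resolution $Z$ containing $k$. Condition on the draws and sum over episodes. The comparator's gain relative to $(H-h+1)K/2$ is then zero if a dummy state is reached, and otherwise equals

$$
\frac{H-h+1}2\sum_{J\text{ of resolution }Z}\Big|\sum_{k\in J}\sigma_k\Big| .
$$

For $Z\le K$, each cell contains at least $K/(2Z)$ integers. By Khintchine's inequality, the sum over $J$ has expectation at least $\sqrt{KZ}/2$. Moreover,

$$
\mathbb E[\sqrt Z\,\mathbf 1\{Z\le K\}]\ge\mathbb E\sqrt Z-\frac{\mathbb EZ}{\sqrt K}
=\kappa^h-\frac{(1+p)^h}{\sqrt K}\ge\frac{\kappa^h}2 .
$$

The average regret is thus at least $(H-h+1)\kappa^h\sqrt K/8$.

**Choice of $h$.** Let $j$ be the largest element of $[H]$ with $\kappa^{1-j}\ge1/2$. Either $j=H$ or $\kappa^{-j}<1/2$, and in both cases $G\le2j\kappa^H$. Taking $h=H-j+1$ gives $(H-h+1)\kappa^h\ge j\kappa^H/2\ge G/4$. ∎

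## Appendix C. Proofs for Section 4 (Episodic SSP)

### C.1 Proof of Theorem 3

Let $h=\lceil\ln K/(2p)\rceil$. Unroll the SSP into layers $0,\dots,h$, treating the goal as an absorbing state with zero loss. Use losses $\ell_k/D$ before layer $h$, and loss 1 at the non-goal states of layer $h$. The learner follows the algorithm of Theorem 1 for $h$ steps and then uses the fast policy. Its true expected loss is at most $D$ times its unrolled loss.

Copying the comparator to every layer preserves $P^{\rm sw}\le p$. By Markov's inequality, it fails to finish within $h$ steps with probability at most $H_*/h$. So $D$ times its unrolled loss exceeds its true loss by at most $DH_*/h$ per episode. Theorem 1 gives

$$
\text{D-Regret}\le\frac{DH_*K}h+CD\ln^2\big(e(h+1)(|X|+1)|A|K\big)\sqrt K\,(h+1)\kappa_{1/2}^{h+1}.
$$

Finally, $h+1\le3\ln K/p$, and $\kappa_{1/2}\le e^{p/2}$ implies $\kappa_{1/2}^{h+1}\le eK^{1/4}$. ∎

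### C.2 Proof of Theorem 4

**Instance.** Use the router on $(0,2^L]$ with resolutions $1,2,4,\dots,2^L$. At cells of unit length, routing actions are self-loops. From $x_0$, every action leads to the root with probability $\varepsilon=pH_*/(4L)\le1/2$, and otherwise to the goal. All these moves have zero loss.

Every cell has two additional exit actions, with signs $\chi=\pm1$. Each is the first of $D$ deterministic steps to the goal, and each of these steps has loss $(1-\chi\sigma_k)/2$. All cells share the two exit paths. There are at most $4K+2D\le6K$ states, and the diameter is $\max\{D,1+\varepsilon D\}=D$.

A learner that enters the router must exit, with a sign independent of $\sigma_k$. Its expected total loss is $\varepsilon DK/2=pDH_*K/(8L)$.

**Comparator.** Use the clock policy until a unit cell is reached. At the cell $(k-1,k]$, always exit with sign $\sigma_k$, or with sign $+1$ if $k>K$. These policies are proper and have $P^{\rm sw}\le p$. In episode $k$ the only reachable unit cell is $(k-1,k]$, so the loss is zero.

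Each halving takes $1/p$ steps in expectation. The hitting time is therefore $1+\varepsilon(L/p+D)\le1+H_*/2\le H_*$. ∎

## Appendix D. Proofs for Section 5 (Infinite-horizon MDPs)

### D.1 A Vector-valued Mixing Inequality

For $f\in\mathbb R^{X\times A}$, write $(fP)(y)=\sum_{x,a}f(x,a)P(y|x,a)$. Assumption (4) directly compares only actions at different states, which accounts for the last term below. We pass from scalars to vectors by the classical randomization method of Marcinkiewicz and Zygmund (1939).

**Lemma 3.** *Let $r\in(1,2]$, let $\rho_1,\dots,\rho_m$ be distributions on $X\times A$, and put $n_x=\sum_a\|(\rho_i(x,a))_i\|_r$. Under (4),*

$$
\sum_y\|((\rho_iP)(y))_i\|_r\le(1-\gamma)m^{1/r}+\gamma\sum_xn_x+16\gamma(1-\gamma)\Big(\sum_xn_x^r\Big)^{1/r}.
$$

*Proof.* We first show that every $f$ satisfies

$$
\|fP\|_1\le(1-\gamma)\Big|\sum_{x,a}f(x,a)\Big|+\gamma\|f\|_1+4\gamma(1-\gamma)\max_x\|f(x,\cdot)\|_1 . \tag{7}
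$$

This is immediate if $|X|=1$, so assume $|X|\ge2$. Let $h(x,a)=\sum_yP(y|x,a)\operatorname{sgn}((fP)(y))$. Then $|h|\le1$ and $\|fP\|_1=\langle f,h\rangle$.

Applying (4) to point masses and a deterministic policy gives $|h(x,a)-h(x',a')|\le2\gamma$ whenever $x\ne x'$. Let the maximum $h^*$ of $h$ be attained at state $x^*$, and set $h_0=\max\{h^*-\gamma,\gamma-1\}$. Then $|h_0|\le1-\gamma$, and $|h-h_0|\le\gamma$ outside $x^*$.

At $x^*$, comparison through another state shows that all values lie in $[\max\{-1,h^*-4\gamma\},h^*]$. At that state we therefore have

$$
|h-h_0|\le\gamma+2\min\{\gamma,1-\gamma\}\le\gamma+4\gamma(1-\gamma).
$$

Writing $h=h_0+(h-h_0)$ proves (7).

Now let $Z,Z_1,\dots,Z_m$ be independent stable variables with characteristic function $e^{-|t|^r}$, and put $b=1-1/r$. We use two standard facts (Samorodnitsky and Taqqu, 1994). First, $\sum_i\alpha_iZ_i$ has the law of $\|\alpha\|_rZ$. Second, $e_r:=\mathbb E|Z|=\frac2\pi\Gamma(b)$, which is at least $1/(2b)$.

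The truncation inequality for characteristic functions gives

$$
\Pr(|Z|>z)\le\frac z2\int_{-2/z}^{2/z}(1-e^{-|t|^r})\,dt\le(2/z)^r .
$$

Hence, for every event $E$,

$$
\mathbb E[|Z|\mathbf 1_E]\le\int_0^{\Pr(E)}2s^{-1/r}\,ds\le4e_r\Pr(E)^b .
$$

Take $f=\sum_iZ_i\rho_i$. Let $E_x$ be the event that $x$ is the first maximizer of $\|f(x,\cdot)\|_1$. Applying the last bound to each $f(x,a)$, and then Hölder's inequality, gives

$$
\mathbb E\max_x\|f(x,\cdot)\|_1\le4e_r\sum_xn_x\Pr(E_x)^b\le4e_r\Big(\sum_xn_x^r\Big)^{1/r}.
$$

Take expectations in (7) and divide by $e_r$. ∎

### D.2 Path Length of Policies and Occupancy Measures

Extend $\pi^c_t$ to all $t\in\mathbb Z$, keeping it constant before time 1 and after time $T$. For $t\le1$, let $\mu_t$ be the stationary distribution of $\pi^c_1$. For all $t$, set $\rho_t(x,a)=\mu_t(x)\pi^c_t(a|x)$ and $\mu_{t+1}=\rho_tP$. By (4), the comparator's true loss differs from $\sum_{t=1}^T\langle\rho_t,\ell_t\rangle$ by at most $2B$.

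**Lemma 4.** *If $P^{\rm sw}\le p$, then for all $m\le T$,*

$$
v_\rho(m)\le C\Lambda^2\min\{m,(1+\tau p)|X|\}^{1-\beta}.
$$

*In addition, $v_\rho(m)\le3\tau P_T$.*

*Proof.* **Step 1: the spread of $m$ state distributions.** For $m\ge1$, set $l=2+\ln m$, $b=\beta(1-1/l)$ and $r=1/(1-b)$. Define

$$
\Phi(m)=\sup_{t_1\le\dots\le t_m}\sum_x\|(\mu_{t_i}(x))_i\|_r\le m .
$$

Apply Lemma 3 to $\rho_{t_1},\dots,\rho_{t_m}$. By (2), $n_x\le\kappa_b\|(\mu_{t_i}(x))_i\|_r$. Also, $\sum_{x,i}\mu_{t_i}(x)^r\le m$ and $\gamma\kappa_b\le1$. The family of time tuples is invariant under shifts, so

$$
\Phi(m)\le\gamma\kappa_b\Phi(m)+17(1-\gamma)m^{1-b}.
$$

The map $b\mapsto\kappa_b$ is convex, with $\kappa_0=1$ and $\gamma\kappa_\beta\le1$. Thus $1-\gamma\kappa_b\ge(1-\gamma)/l$. Since $m^{\beta/l}\le\sqrt e$, we obtain

$$
\Phi(m)\le29(2+\ln m)\,m^{1-\beta}. \tag{8}
$$

**Step 2: from spread to variation.** Define

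$$
d(s,t)=\sum_x\mu_t(x)\|\pi^c_t(\cdot|x)-\pi^c_s(\cdot|x)\|_1 .
$$

Let $F(m)$ be the supremum of $\sum_id(s_i,t_i)$ over $s_1\le t_1\le\dots\le s_m\le t_m$. The triangle inequality and (4) give

$$
\|\mu_{t+1}-\mu_{s+1}\|_1\le\gamma\|\mu_t-\mu_s\|_1+d(s,t),\qquad
\|\rho_t-\rho_s\|_1\le\|\mu_t-\mu_s\|_1+d(s,t).
$$

Summing over intervals and taking suprema gives $v_\mu(m)\le F(m)/(1-\gamma)$, and then

$$
v_\rho(m)\le3\tau F(m). \tag{9}
$$

Since $F(m)\le P_T$, the second assertion of the lemma follows.

**Step 3: the bound in terms of $m$.** Put $\theta=\tau\min\{p,1\}$. Since $\Pr(W\ge2)=\min\{p,1\}$,

$$
1+\min\{p,1\}\beta\ln2\le\kappa_\beta\le e^{1/\tau}\le1+2/\tau .
$$

Together with $W\ge\max\{1,p\}$, this gives

$$
\theta\beta\le3,\qquad\max\{1,p\}^\beta\le e. \tag{10}
$$

By (3) and (10), $F(m)\le2e\min\{p,1\}\Phi(m)$. Then (8) and (9) give $v_\rho(m)\le C\theta\Lambda m^{1-\beta}$.

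If $\beta\ln m>1$, then $\theta\le3\ln m$. If $\beta\ln m\le1$, we use instead $v_\rho(m)\le2m\le2e\,m^{1-\beta}$. In both cases $v_\rho(m)\le C\Lambda^2m^{1-\beta}$.

**Step 4: the bound in terms of $|X|$.** For each state $x$, choose a time at which $\mu_t(x)$ is arbitrarily close to its supremum. Sorting these times shows that $\sum_x\sup_t\mu_t(x)\le\Phi(|X|)$. Hence $F(m)\le2p\,\Phi(|X|)$, and

$$
v_\rho(m)\le C\Lambda\,\tau p\,|X|^{1-\beta}\le C\Lambda\,(1+\tau p)^\beta\big((1+\tau p)|X|\big)^{1-\beta}.
$$

Finally, $1+\tau p\le(1+\theta)\max\{1,p\}$, so (10) gives $(1+\tau p)^\beta\le e^4$. ∎

### D.3 Proof of Theorem 5

Let $N=\lfloor T/B\rfloor$. If $N=0$, then $T\le3\tau$ and the result is immediate. Otherwise let $j(t)$ denote the block containing $t\le NB$.

**Learner's loss.** This step is the switching-cost reduction of ZLZ. The state marginal $d_j$ of $q_j$ is stationary for the policy played in block $j$. Let $e_t$ be the $\ell_1$ distance between the learner's state distribution and $d_{j(t)}$. Then

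$$
e_{t+1}\le\gamma e_t+\|q_{j(t+1)}-q_{j(t)}\|_1 .
$$

Summing this recursion and allowing for the incomplete block, the learner's loss is at most

$$
B\Big(\sum_j\langle q_j,f_j\rangle+\sum_{j\ge2}\|q_j-q_{j-1}\|_1+3\Big).
$$

**Comparator's loss.** Let $u_j$ be the average of $\rho_t$ over block $j$. Averaging over positions within a block gives $v_u(m)\le v_\rho(m)$. Choosing the most distant pair in each block gives $\sum_{t\le NB}\|\rho_t-u_{j(t)}\|_1\le Bv_\rho(N)$. The comparator's loss is therefore at least

$$
B\Big(\sum_j\langle u_j,f_j\rangle-v_\rho(N)-2\Big).
$$

**Distance to stationarity.** Let $\bar\mu$ and $\bar\pi$ be the state marginal and induced policy of $u_j$. Let $\bar d$ be the stationary distribution of $\bar\pi$. Telescoping gives

$$
\bar\mu P^{\bar\pi}-\bar\mu=\frac{\mu_{jB+1}-\mu_{(j-1)B+1}}B .
$$

By (4),

$$
\delta(u_j)\le\|\bar\mu-\bar d\|_1\le\frac{\|\bar\mu P^{\bar\pi}-\bar\mu\|_1}{1-\gamma}\le\|\mu_{jB+1}-\mu_{(j-1)B+1}\|_1 .
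$$

Thus $\sum_j\delta(u_j)\le v_\rho(N)$.

**Overall dynamic regret.** Lemma 1 and $B\sqrt N\le\sqrt{3\tau T}$ now give

$$
\text{D-Regret}\le C\Lambda^2\sqrt{\tau T}\Big(1+\max_{m\le T/\tau}\frac{v_\rho(m)}{\sqrt m}\Big).
$$

The first assertion follows from Lemma 4 and $\beta\le1/2$. The second follows from $v_\rho(m)\le\min\{2m,3\tau P_T\}\le\sqrt{6m\tau P_T}$. ∎

### D.4 Proof of Theorem 6

**Parameters.** If $\beta=1/2$, take $n=1$. Otherwise $\gamma\kappa_\beta=1$, and we take the largest integer $n$ such that

$$
30n(1+\lceil\log_2n\rceil)\le\min\{S,T/\tau\}.
$$

In this second case, $n\ge c\min\{S,T/\tau\}/\ln T$. Put

$$
l=\lceil\log_2n\rceil,\qquad L=(2l+1)B,\qquad k=\lfloor pB\rfloor+1 .
$$

In both cases $L+2B\le T/(2n)$ and $k\ge(1+\tau p)/2$.

**Instance.** At every step, with probability $1-\gamma$, the process resets to its initial state. This ensures (4). Otherwise it moves deterministically as follows.

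- *Cells.* Use the router on $(0,T]$, keeping the reachable cells of resolution below $n$. A move to a cell $J$ of resolution at least $n$ is redirected to *hub* $j\in[n]$, where $(j-1)T/n\le\inf J<jT/n$. Note that $J\subseteq((j-1)T/n,(j+1)T/n]$.
- *Hubs.* One action waits at the hub. Two others, with signs $\chi=\pm1$, lead to the state $(\chi,1)$.
- *Corridors.* State $(\chi,i)$ leads to $(\chi,i+1)$ for $i<2B$. State $(\chi,2B)$ leads to a sink, which is left only by a reset.

The initial state is the root, or the only hub if $n=1$.

We count the states. For $p<1$, the resolutions are powers of two. For $p\ge1$, they have the form $(\lfloor p\rfloor+1)^i(\lfloor p\rfloor+2)^{i'}$ with $i<l$. Summing geometric series gives at most $2nl$ cells. The total is at most $2nl+n+4B+1\le S$.

**Losses.** Let $\xi_t=\sigma_{\lceil t/B\rceil}$ for $1\le t\le T-2B$, and $\xi_t=0$ otherwise. At time $t$, state $(\chi,i)$ with $B<i\le2B$ has loss $(1-\chi\xi_{t-i})/2$. All other losses equal $1/2$.

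Let $\chi_t$ be the sign played at a hub at time $t$, with $\chi_t=0$ if no sign is played. Future resets are independent of $\chi_t$ and $\xi$. The expected loss of any strategy is therefore

$$
\frac T2-\frac Y2\sum_t\mathbb E[\chi_t\xi_t],\qquad Y=\sum_{i=B+1}^{2B}\gamma^i\ge e^{-6}B. \tag{11}
$$

A block's sign first appears in a loss function after that block has ended. For the learner, $\chi_t$ is thus independent of $\xi_t$, and its expected loss is $T/2$.

**Comparator.** Use the clock policy in the cells and fixed actions in the corridors and the sink. At hub $j$, wait with probability $1-1/B$, and otherwise play a sign $\varsigma_j(t)$. Each function $\varsigma_j$ will change at most $k-1$ times. A change costs $1/B$ in total variation, so $P^{\rm sw}\le p$.

Let $\mu_t(j)$ be the probability that the comparator is at hub $j$ at time $t$. It does not depend on the signs. Define the windows

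$$
R_j=\big((j-1)T/n,\ (j+1)T/n+L\big]\cap[T-2B].
$$

**The clock reaches the right hub.** We claim that

$$
\sum_{j:\,t\in R_j}\mu_t(j)\ge\frac{n^{-\beta}}{40}\qquad\text{for }L<t\le T-2B. \tag{12}
$$

Suppose the last reset placed the process at the initial state at time $t_0$. A cell selected at time $t'\ge t_0$ meets $[t_0,t']$. This follows by induction: either its parent contains $t'$, or the parent's right endpoint lies in $[t_0,t')$ and the clock selects the last part. Consequently, if the process is at hub $j$ at time $t$ and $t-t_0<L$, then $t\in R_j$.

Let $W_1,W_2,\dots$ be the routing draws, and let $\zeta=\min\{i\ge0:W_1\cdots W_i\ge n\}$ be the routing time. For $0\le\alpha<L$, the event $t-t_0=\alpha$ has probability $(1-\gamma)\gamma^\alpha$. Count the trajectories that route for $\zeta\le2Bl$ steps and then wait for $i<B$ steps. The left side of (12) is at least

$$
\mathbb E[\gamma^\zeta\mathbf 1\{\zeta\le2Bl\}]\ (1-\gamma)\sum_{i=0}^{B-1}\gamma^i(1-1/B)^i
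\ \ge\ \frac15\,\mathbb E[\gamma^\zeta\mathbf 1\{\zeta\le2Bl\}].
$$

Here we used $(1-1/B)^{B-1}\ge1/e$ and $1-\gamma^B\ge1-1/e$. If $n=1$, then $\zeta=0$ and (12) follows.

If $n>1$, define $\widetilde\Pr(W=\omega)=\gamma\omega^\beta\Pr(W=\omega)$. This is a probability law because $\gamma\kappa_\beta=1$. Changing measure gives

$$
\mathbb E[\gamma^\zeta\mathbf 1\{\zeta\le2Bl\}]
=\widetilde{\mathbb E}\big[(W_1\cdots W_\zeta)^{-\beta}\mathbf 1\{\zeta\le2Bl\}\big].
$$

Under the new law, $W\ge2$ has probability at least $1-\gamma\ge1/B$. Hence $\widetilde{\mathbb E}\zeta\le Bl$, and $\widetilde\Pr(\zeta\le2Bl)\ge1/2$. Moreover, $W_1\cdots W_\zeta\le(\lfloor p\rfloor+2)n$ and $(\lfloor p\rfloor+2)^\beta\le\sqrt2\,\kappa_\beta\le4$. The expectation is therefore at least $n^{-\beta}/8$, which proves (12).

**Choosing the signs.** Each window $R_j$ meets at most $(2T/n+L)/B+2\le5T/(nB)$ blocks. Partition $[T]$ into at most $k$ consecutive segments made of whole blocks, each containing at most

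$$
Q=1+\frac{5T}{nkB}
$$

blocks that meet $R_j$. On each such segment $I$, set $\varsigma_j=\operatorname{sgn}\sum_{t\in I}\mu_t(j)\xi_t$.

Apply Khintchine's inequality over blocks, discard the blocks that miss $R_j$, and use Cauchy–Schwarz. This gives

$$
\mathbb E\Big|\sum_{t\in I}\mu_t(j)\xi_t\Big|\ge\frac1{\sqrt{2Q}}\sum_{t\in I\cap R_j}\mu_t(j).
$$

**Overall dynamic regret.** Sum over segments and hubs. By (11) and (12), the average regret is at least

$$
\frac Y{2B}\cdot\frac{(T-2B-L)\,n^{-\beta}}{40\sqrt{2Q}}
\ge c\sqrt{BT}\;n^{-\beta}\sqrt{\min\{nk,T/B\}}
\ge c\sqrt{BT}\,\min\{nk,T/B\}^{1/2-\beta}.
$$

The last step uses $n\le\min\{nk,T/B\}$. If $\beta=1/2$, this is the claimed bound. Otherwise, the lower bounds on $n$ and $k$ give

$$
\min\{nk,T/B\}\ge\frac{c\,\min\{(1+\tau p)S,\ T/\tau\}}{\ln T},
$$

which completes the proof. ∎
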